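# Vanishing Entropy Regularization in Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how fast the equilibria of a finite discounted Stackelberg game in stationary policies converge as the weight λ of the follower's entropy regularizer vanishes. Suppose the follower has N free policy parameters. Along the lexicographically first optimal leader policy, or along any branch of isolated stationary points, the follower's policy converges at least as fast as a negative power of the (N−1)-fold iterated logarithm of 1/λ. A two-action game shows that this number of logarithms is exact. For the leader's policy and the follower's payoff, the worst case is N−1 or N logarithms. When the optimistic and pessimistic Stackelberg values agree, the leader's optimal value converges as a power of λ, and the worst-case exponent over two-action games with state set S is $2^{-\Theta(|S|)}$.**

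## I. Introduction

The best response of a follower can be multivalued and discontinuous in the policy of the leader. Gradient-based learning in stochastic Stackelberg games therefore commonly gives the follower an entropy bonus of weight λ. Das et al. [1] define the Stackelberg equilibrium for an exact follower and then add such a bonus. Under five assumptions, they prove that a two time-scale policy gradient algorithm converges to a stationary point of the regularized leader objective. The natural way to strengthen this into a statement about the original game is to take λ small. In this paper, we ask how small it must be.

Experience with other problems suggests a mild answer. In a Markov decision process, regularization changes the value by $O(\lambda)$ [2], and the optimal policy converges exponentially fast in $1/\lambda$ [3], as does the entropic path of a linear program [4]. The value bias is also $O(\lambda)$ in zero-sum Markov games [5]. Limits of logit responses have long been used to select equilibria [6]. In leader-follower problems, [7] and [8] give learning guarantees at a fixed λ, while [9] uses regularization to construct approximate equilibria of stopping games. Lower bounds such as [10] concern the number of iterations. To our knowledge, worst-case rates in λ have not been determined for stochastic Stackelberg games.

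We give two answers.

- **Policies.** In a two-action game with $n+3$ states, the regularized objective has a unique stationary point for small λ. It converges to a Stackelberg equilibrium, but coming within a fixed distance of that limit requires $1/\lambda$ to exceed a tower of $n$ exponentials. An upper bound for all finite games, along the branches named in the abstract, matches the number of logarithms exactly for the follower and within one for the leader.
- **Values.** If the optimistic and pessimistic values agree, the leader's value converges as a power of λ. Even then, constant accuracy can require λ doubly exponentially small in the number of states.

These statements concern the points being sought, so no choice of algorithm or step sizes that finds those points avoids them.

Several of our tools are borrowed. The value bounds adapt repeated squaring and degree estimates from zero-sum stochastic games [11], [12], together with approximate best responses as in [13]. O-minimal methods were applied to stochastic games in [14], and general theory [15] already implies that *some* finite number of logarithms suffices. Our exact count uses the valuation inequality [16], [17] and an argument on Hardy fields in the manner of Rosenlicht [18].

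Section II fixes the model, and Section III constructs the games. Section IV analyzes their stationary points and values. Section V proves the main theorems. The appendix collects the facts on definable functions that we use.

## II. Problem Formulation

*a) Game definition:* A game has a finite state set $S$, finite action sets $A_1(s)$ and $A_2(s)$, a transition kernel, rewards $R_1,R_2$, and a discount factor $\gamma\in(0,1)$. Player 1 leads. A full-support initial distribution $\mu$ is used for both learning and evaluation. Set
$$M=\sum_s|A_1(s)|,\qquad N=\sum_s(|A_2(s)|-1).$$
In [1] the action sets do not depend on the state, so $N=|S|(|A_2|-1)$.

Our examples have one or two actions per player in each state, and rewards in $[-2,1]$. To put them in the format of [1], duplicate every single action and map the rewards affinely into $[0,1]$. This rescales λ and the values by a constant, and adds parameters that affect no reward or transition.

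*b) Policies and Value Functions:* Let $x$ be a stationary leader policy, ranging over the polytope $X$, and let $p$ be a stationary follower policy. Write $V_i(x,p)$ for the expected discounted reward of player $i$ from $\mu$. Write $r_i^x$ and $P^x$ for the rewards and kernel averaged over $x$.

At each stage, the regularized follower pays λ times the relative entropy of $p(\cdot|s)$ from the uniform distribution. With common action sets, this differs from the bonus in [1] by a constant. The best response $B_\lambda(x)$ is unique and is given by [2]
$$
\begin{aligned}
&V_\lambda(s)=\lambda\log\Big(\frac1{|A_2(s)|}\sum_b e^{Q_\lambda(s,b)/\lambda}\Big),\qquad Q_\lambda=r_2^x+\gamma P^xV_\lambda,\\
&B_\lambda(x)(b|s)\propto e^{Q_\lambda(s,b)/\lambda}.
\end{aligned}\tag{1}
$$
Define $F_\lambda(x)=V_1(x,B_\lambda(x))$ and $v_\lambda=\max_XF_\lambda$.

A *stationary point* is a critical point of $F_\lambda$ in the relative interior of $X$. These are the policies at which the softmax gradient vanishes, and hence the possible limits in [1, Theorem 1]. A *first-order point* satisfies the Karush–Kuhn–Tucker conditions for maximizing $F_\lambda$ on $X$. All stationary points and all maximizers are first-order points.

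*c) Stackelberg Equilibrium:* Let $V$ and $Q$ be the optimal value and action-value functions of the unregularized follower against $x$. For $\delta\ge0$, let $\mathcal B_\delta(x)$ consist of the policies that use only actions with $V(s)-Q(s,b)\le\delta$. Set
$$v^+(\delta)=\max_x\max_{p\in\mathcal B_\delta(x)}V_1(x,p),\qquad v^-(\delta)=\sup_x\min_{p\in\mathcal B_\delta(x)}V_1(x,p).$$
The optimistic and pessimistic values are $v^\pm=v^\pm(0)$. A Stackelberg equilibrium is a pair attaining $v^+$.

Throughout, $L_0=1/\lambda$ and $L_{k+1}=\log L_k$. We write $\sigma(y)=1/(1+e^{-y})$ and $\psi(y)=\log\frac{1+e^y}{2}$. Asymptotic notation refers to $\lambda\to0$ in a fixed game.

## III. Proposed Games

Both families have $\gamma=1/2$ and an absorbing state $\bot$ with no decisions. The leader's action is $a\in\{0,1\}$ and the follower's is $b\in\{0,1\}$. Unspecified rewards are zero, and unspecified transitions lead to $\bot$.

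*a) The retention game $G_n$:* Let $n\ge2$. The states are $0,1,\dots,n,U,\bot$, and $\mu$ is uniform.

- At each state $k=1,\dots,n$, the leader pays the follower $a$. Let $x_k$ be the probability that $a=1$.
- At each state $k=0,\dots,n-1$, the follower either continues to $k+1$ (action $b=1$) or quits. Quitting costs the leader $1$ at state $0$, and an additional $a$ at the other states.
- At $U$, the follower receives $a$ at no cost to the leader. If $a=0$, play moves to $n$ with probability $3/4$. If $a=1$, play moves to $n$ exactly when $b=1$. Let $z$ be the probability that $a=1$.

The leader has no decision at $0$, and the follower has none at $n$. Thus $N=n+1$. Deleting $U$ gives a game $G_n^\circ$ with $N=n$.

The idea is that a payment of order $\lambda y$ lowers the probability of quitting one state earlier to about $e^{-y}$. The damage from quitting is the payment at that earlier state. Each optimal payment, in units of λ, is therefore about the logarithm of the preceding one.

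*b) The squaring game $H_n$:* The states are $0,1,\dots,n,T,\bot$. We take $\mu(0)=\mu(T)=1/4$ and spread the remaining mass uniformly.

- At $0$, only the leader decides, and both players receive $-a$.
- At $k=1,\dots,n$, action $b=1$ moves play to $k-1$ if $a=1$. Action $b=0$ gives the follower reward $a$ and always moves play to $k-1$.
- At $T$, only the follower decides. Action $b=1$ gives the leader reward $1$, and $b=0$ moves play to $n$.

Again $x_k$ denotes the probability of $a=1$ at state $k$.

## IV. Properties of Stationary Points and Value Function

We begin with $G_n$. For $G_n^\circ$, omit every term involving $U$ or $z$.

Put $\xi_0=1/\lambda$, and for $1\le k\le n$ put $\xi_k=x_k/\lambda$ and $y_k=V_\lambda(k)/(2\lambda)$. By (1), with the convention $y_{n+1}=0$,
$$2y_k=\xi_k+\psi(y_{k+1}).\tag{2}$$
Since $y/2\le\psi(y)\le y$ for $y\ge0$, we have $y_k\ge0$ and $\xi_k\le2y_k$. The follower quits at state $k-1$ with probability $q_k=\sigma(-y_k)\le1/2$. We set $q_{n+1}=0$. At $U$, the follower plays $b=1$ with probability $\sigma(zy_n)$.

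Define the visitation weights $d_k$ and the scaled costs-to-go $j_k$ by
$$
\begin{aligned}
d_0&=1,& d_k&=1+\tfrac12(1-q_k)d_{k-1}\in[1,2],\\
j_{n+1}&=0,& j_k&=\xi_k(1+q_{k+1})+\tfrac12(1-q_{k+1})j_{k+1}.
\end{aligned}
$$
The leader minimizes $f=-|S|F_\lambda/\lambda$, which equals
$$f=\xi_0q_1+\sum_{k=1}^nd_k\xi_k(1+q_{k+1})+\Big[\tfrac34y_n+\phi(zy_n)\Big],\tag{3}$$
where $\phi(u)=u(\sigma(u)-3/4)$. The bracket is the contribution of $U$.

We have $\phi'(0)=-1/4$ and $\phi'(1/2)<0$. Also, $\phi''(u)=\sigma'(u)(2-u\tanh(u/2))$ is positive on $[0,\log3]$, and $\phi'>0$ on $[\log3,\infty)$. Hence $\phi'$ has a unique nonnegative zero $u^*\in(1/2,\log 3)$. At any first-order point with $y_n>0$,
$$z=\min\{1,u^*/y_n\}.\tag{4}$$
It follows that at every first-order point, including those with $y_n=0$,
$$\theta:=\tfrac12\big(\tfrac34+z\phi'(zy_n)\big)\in[\tfrac14,\tfrac38].$$
In $G_n^\circ$ we set $\theta=0$.

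Let $D_k=\partial f/\partial\xi_k$, and define
$$g_k=d_{k-1}q_k(1-q_k)(\xi_{k-1}-j_k/2).$$
The effect of $y_k$ on $f$ through $q_k$ alone is $-g_k$. By (2), $\partial y_k/\partial\xi_k=1/2$ and $\partial y_{k-1}/\partial y_k=(1-q_k)/2$. The chain rule gives
$$D_k=d_k(1+q_{k+1})-\tfrac12\Lambda_k+\theta\mathbf 1_{k=n},\qquad \Lambda_k=g_k+\tfrac12(1-q_k)\Lambda_{k-1},$$
with $\Lambda_0=0$. Setting $D_0=1+q_1$ and eliminating $\Lambda_k$, we obtain
$$D_k=\tfrac12(1-q_k)D_{k-1}+r_k-\tfrac12g_k,\tag{5}$$
where
$$r_k=1+d_kq_{k+1}-\tfrac12d_{k-1}q_k(1-q_k)+\theta\mathbf 1_{k=n}.$$
At a first-order point, $r_k\in[3/4,2]$. Moreover, $D_k\ge0$ if $x_k<1$, and $D_k\le0$ if $x_k>0$.

*Proposition 1:* Let $0<\lambda\le1$, and set $\ell_0=1/\lambda$ and $\ell_k=\max\{1,\log\ell_{k-1}\}$. At every first-order point of $G_n$ or $G_n^\circ$, and for $1\le k\le n$,
$$x_k<1,\qquad y_k\le\max\{0,\log(4\xi_{k-1}/3)\},\qquad y_k\le\ell_k+3.\tag{6}$$

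*Proof:* Suppose $D_{k-1}\ge0$, as holds for $k=1$. If $x_k=1$, then $y_k\ge1/(2\lambda)$, and so
$$\tfrac12g_k\le q_k\xi_{k-1}\le\lambda^{-1}e^{-1/(2\lambda)}\le2/e<3/4.$$
Then (5) gives $D_k>0$, a contradiction. By induction, $x_k<1$ and $D_k\ge0$ for all $k$.

If $x_k>0$, then $D_k=0$, and (5) gives $q_k\xi_{k-1}\ge g_k/2\ge3/4$. In particular, $\xi_{k-1}>0$ and $e^{y_k}\le4\xi_{k-1}/3$. Consequently, if $x_k=0$, all later payments vanish and $y_k=0$. This proves the second claim.

For the third, $y_1\le\ell_1+1$. If $y_{k-1}\le\ell_{k-1}+3\le4\ell_{k-1}$, then $\xi_{k-1}\le 8\ell_{k-1}$, and $y_k\le\log(32\ell_{k-1}/3)\le\ell_k+3$. ∎

*Proposition 2:* For all sufficiently small λ, each of $G_n$ and $G_n^\circ$ has exactly one first-order point. It is interior and nondegenerate, and satisfies
$$x_k\sim2\lambda L_k,\qquad q_k=\Theta(1/L_{k-1}),\qquad z\sim u^*/L_n.\tag{7}$$

*Proof:* A first-order point exists because $X$ is compact. The following estimates are uniform over all first-order points.

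From (2), $y_{i+1}\le4y_i$. Hence $j_k\le2\sum_{i\ge k}\xi_i=O(y_k)$, and
$$q_kj_k=O(y_ke^{-y_k}).\tag{8}$$

Suppose $\xi_{k-1}\to\infty$ and $D_{k-1}\le3/2$, as holds for $k=1$. Since $D_k\ge0$, equation (5) bounds $g_k$ above. By (8), $q_k\xi_{k-1}$ is then bounded, so $y_k\to\infty$. By (6), $y_{k+1}=O(\log y_k)$, and (2) yields $\xi_k\sim2y_k\to\infty$. Thus $x_k>0$ and $D_k=0$. By induction this holds for every $k$. With (4), the point is interior.

Now (5) gives $g_k=2r_k+(1-q_k)D_{k-1}=\Theta(1)$, while $q_kj_k\to0$. Therefore $q_k\xi_{k-1}=\Theta(1)$, that is, $y_k=\log\xi_{k-1}+O(1)$. It follows that $y_k=L_k+O(1)$, which gives (7).

For uniqueness, use the coordinates $(y_1,\dots,y_n,u)$ with $u=zy_n$. By (2), this is a smooth change of variables on the interior of $X$. In these coordinates $f=f_1(y)+\phi(u)$. Every critical point has $u=u^*$ and lies in a box $|y_k-L_k|\le C$, with $C$ independent of λ.

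The following estimates hold on this box.

- The first and second derivatives of $d_k$ are $O(\sum_{i\le k}q_i)$, which is $o(1/\xi_k)$ for $k\ge1$.
- The first derivatives of $\xi_k$ are bounded, and its second derivatives are $o(1)$.
- For $k\le n$, $\partial q_k/\partial y_k\sim-q_k$ and $\partial^2q_k/\partial y_k^2\sim q_k$.
- For $k\le n$, $\xi_{k-1}q_k=\Theta(1)$.

Differentiating (3) twice therefore gives
$$\nabla^2f_1=\operatorname{diag}\big(d_{k-1}\xi_{k-1}q_k\big)_{k=1}^n+o(1).$$
This matrix is positive definite throughout the box for small λ, so $f_1$ has at most one critical point there. Finally, $\phi''(u^*)>0$. ∎

We next turn to values.

*Proposition 3:* In $H_n$ we have $v^-=v^+=1/4$. For every $0<\lambda\le1$,
$$v_\lambda\le\tfrac14-\tfrac1{20}\lambda^{2^{-n}}.$$

*Proof:* Let $C_k=-V(k)$ be the optimal cost of the unregularized follower. Then
$$C_0=x_0,\qquad C_k=\min\{x_kC_{k-1}/2,\ C_{k-1}/2-x_k\}.$$
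Choosing $x_0=\varepsilon$ and $x_k=C_{k-1}/4$ makes every $C_k$ positive. The follower then strictly prefers $b=1$ at $T$, and the leader earns at least $1/4-\varepsilon$. No policy earns more than $1/4$, so $v^\pm=1/4$.

Now let $x$ be arbitrary. If $C_{k-1}\le0$, then $C_k\le0$. Otherwise, considering the cases $x_k\le C_{k-1}/2$ and $x_k>C_{k-1}/2$ gives $C_k\le C_{k-1}^2/4$. Hence
$$C_n\le4(x_0/4)^{2^n}.$$

If $C_n>\lambda$, then $x_0\ge\lambda^{2^{-n}}$, and the leader loses at least $\lambda^{2^{-n}}/4$ at state $0$.

If $C_n\le\lambda$, note that regularization lowers the follower's value by at most $2\lambda\log2$. The follower therefore plays $b=1$ at $T$ with probability at most $\sigma(1/2+\log2)<4/5$. The leader loses at least $1/20$. ∎

*Lemma 1:* For every game there is a constant $C$ such that, for all $\lambda,\delta>0$,
$$v^-(\delta)-Ce^{-\delta/\lambda}\le v_\lambda\le v^+(\delta)+Ce^{-\delta/\lambda}.$$
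Moreover, $v^\pm(\delta)\to v^\pm$ as $\delta\to0$.

*Proof:* Let $A=\max_s|A_2(s)|$. We have $Q_\lambda\le Q$ and $V_\lambda\ge V-\lambda\log A/(1-\gamma)$. By (1),
$$B_\lambda(x)(b|s)\le A^{1/(1-\gamma)}e^{-(V(s)-Q(s,b))/\lambda}.$$
Thus $B_\lambda(x)$ lies within $O(e^{-\delta/\lambda})$ of $\mathcal B_\delta(x)$, uniformly in $x$. The inequalities follow because $V_1$ is Lipschitz.

The limit for $v^+$ follows from compactness. For $v^-$, use $v^-(\delta)\le v^-$ and the fact that, for each fixed $x$, $\mathcal B_\delta(x)=\mathcal B_0(x)$ when δ is small. ∎

## V. Convergence as the Regularization Vanishes

We first state the lower bound for policies. Distances are in the maximum norm.

*Theorem 1:* Let $n\ge2$. In $G_n$ and $G_n^\circ$, for all sufficiently small λ, the objective $F_\lambda$ has a unique stationary point, and this point is its unique maximizer. Together with its best response, it converges to a Stackelberg equilibrium of the unregularized game. Furthermore:

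1. In $G_n^\circ$, the follower's policy is at distance $\Theta(1/L_{N-1})$ from its limit.
2. In $G_n$, the leader's policy and the follower's payoff are each at distance $\Theta(1/L_{N-1})$ from their limits.
3. In $G_n$, let $\lambda\le1$ and $\varepsilon<1/8$. If a first-order point and its best response are within ε of the limiting pair, then
$$\frac1\lambda\ \ge\ \underbrace{\exp\circ\cdots\circ\exp}_{n}\Big(\frac1{8\varepsilon}\Big).$$

*Proof:* Uniqueness follows from Proposition 2. In the limit, $x_k=q_k=z=0$ for all $k$, and the follower plays $b=1$ at $U$ with probability $\sigma(u^*)$. Against this leader policy all follower rewards vanish, so every policy is a best response. The leader pays nothing, which is the best possible outcome. The limit is therefore a Stackelberg equilibrium.

Statement 1 follows from (7), since $N=n$ in $G_n^\circ$.

In $G_n$ we have $N=n+1$, and the leader's largest probability of playing $a=1$ is $z\sim u^*/L_n$. The follower's payoff is $(z+O(\lambda L_1))/|S|$, with or without the regularizer. This proves statement 2.

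For statement 3, if $y_n=0$ then $q_n=1/2>\varepsilon$. Otherwise (4) and (6) give $z\ge1/(8\ell_n)$. Hence $\ell_n\ge1/(8\varepsilon)>1$, which is the stated bound. ∎

*Remark 1:* The unregularized game $G_n$ has a continuum of Stackelberg equilibria. They give the leader the same payoff and the follower different payoffs. Theorem 1 concerns the equilibrium that regularization selects among them. The leader's own value converges quickly in this game, since $v_\lambda=-\Theta(\lambda L_1)$.

The next result shows that no game needs substantially more logarithms. If the stationary points are isolated for all small λ, as Assumption 5 of [1] requires, they form finitely many continuous branches by fact (F1) of the appendix.

*Theorem 2:* Fix a game with $N\ge1$. Let $x^\lambda$ be either

- the lexicographically smallest maximizer of $F_\lambda$, or
- a branch of stationary points, provided these are isolated for all small λ.

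Then $(x^\lambda,B_\lambda(x^\lambda))$ has a limit $(\bar x,\bar p)$. There is $c>0$, depending on the game, such that
$$\|B_\lambda(x^\lambda)-\bar p\|=O(L_{N-1}^{-c}),\qquad\|x^\lambda-\bar x\|=O(L_N^{-c}).$$
The second bound also holds for the follower's payoff.

*Proof:* We use the terminology of the appendix. Put $t=1/\lambda$. The policies are bounded definable functions of $t$, so they converge.

*Step 1: Coordinates.* For large $t$, the point $x^\lambda$ lies in the relative interior of a fixed face of $X$ and is critical on that face. Also, each state $s$ has a fixed most likely follower action $b_s$. For the $N$ pairs $i=(s,b)$ with $b\ne b_s$, set
$$w_i=\log\frac{p(b_s|s)}{p(b|s)}\ge0,\qquad e_i=\exp(-w_i).$$
This gives a definable curve $\zeta(t)=(t,x,w,e)$.

Now treat $w\in\mathbb R^N$ and $e\in(0,2)^N$ as independent variables. Put $Z_s=1+\sum_{b\ne b_s}e_{(s,b)}$. Let $p$ assign probability $e_{(s,b)}/Z_s$ to each $b\ne b_s$, and $1/Z_s$ to $b_s$. Define $\tilde V$ and $\tilde Q$ by the nonsingular linear system
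$$\tilde V(s)=\tilde Q(s,b_s)+t^{-1}\log(Z_s/|A_2(s)|),\qquad \tilde Q=r_2^x+\gamma P^x\tilde V.$$
These are subanalytic functions, because $Z_s$ stays in a compact subset of $(0,\infty)$. When $e=\exp(-w)$, the equations
$$w_{(s,b)}=t\big(\tilde Q(s,b_s)-\tilde Q(s,b)\big)\tag{9}$$
are equivalent to $p=B_{1/t}(x)$.

Differentiating (1) expresses $\nabla F_{1/t}$ as a rational function of $(t,x,p,V_\lambda)$. Substitute $\tilde V$ for $V_\lambda$ in this function. Let Σ be the subanalytic set on which $x$ lies in the open face, (9) holds, and this expression vanishes along the face. The curve ζ lies in Σ. The points of Σ with $e=\exp(-w)$ describe critical points on the face together with their best responses.

*Step 2: A minimal cell.* Let $d$ be the least dimension of a subanalytic set containing a tail of ζ. Choose a $C^2$ cell $\Gamma\subset\Sigma$ of dimension $d$ containing such a tail.

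By minimality and (F1), a subanalytic property that holds along a tail also holds on a relatively open subanalytic part of Γ containing a tail. We replace Γ by such parts finitely many times.

Let $\mathcal D$ be the common kernel, in the tangent bundle of Γ, of the $N$ forms
$$de_i+e_i\,dw_i=e_i\,d(w_i+\log e_i).$$
This kernel is subanalytic, so we may assume it has constant dimension $r$, where $r\ge d-N$. By the constant rank theorem, $\Gamma\cap\{e=\exp(-w)\}$ is an $r$-dimensional manifold with tangent spaces $\mathcal D$.

This manifold contains the tail of ζ, and $dt(\zeta')=1$. Near $\zeta(t)$, its slice at fixed $t$ is therefore a manifold of dimension $r-1$. The slice consists of critical points, and projects injectively to $x$ because the best response is unique.

*Step 3: The slices are points.* For isolated stationary points, $r=1$ is immediate.

Consider instead the lexicographically smallest maximizer. The objective is locally constant on each slice, so the slice near $\zeta(t)$ consists of maximizers. The first coordinate of $x$ thus has a local minimum on the slice at $\zeta(t)$. Its differential vanishes on $\mathcal D\cap\ker dt$ there.

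This is a subanalytic property, so we may assume that it holds throughout Γ. The first coordinate is then locally constant on slices. Repeating the argument for each subsequent coordinate shows that $x$ is locally constant on slices. Hence $r=1$ in this case too, and
$$d\le N+1.\tag{10}$$

*Step 4: Counting growth rates.* Let $K$ be the field of germs $h(\zeta(t))$ with $h$ subanalytic. Some $d$ coordinates parametrize Γ, so (F2) applies to $K$ with this $d$.

The derivative $\zeta'$ is the unique vector of $\mathcal D$ with $dt=1$, and so is a subanalytic function of ζ. Every subanalytic $h$ is $C^1$ on Γ near a tail. Hence $K$ is closed under differentiation, and Lemma 2 applies.

If $x^\lambda$ is not eventually constant, take $h=\|x^\lambda-\bar x\|^{-1}\in K$. If $\log h=o(L_{N+1})$, Lemma 2 gives $d\ge N+2$, contradicting (10). Therefore $\log h\ge cL_{N+1}$ for some $c>0$. This is the bound for the leader.

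For the follower there are two cases.

- Suppose some $w_i$ is bounded. Then $e_i=\exp(-w_i)$ is a subanalytic relation along the tail, so we may assume it holds on Γ. One of the $N$ forms then vanishes, and $d\le N$. The preceding argument gives the bound $O(L_{N-1}^{-c})$.
- Suppose every $w_i\to\infty$. It suffices to show that $w_i\ge cL_N$ for each $i$. Otherwise, apply Lemma 2 with $h=1/e_i$ and $m=N-1$. Since $\log h=w_i$ belongs to $K$, it gives $d\ge N+2$, again contradicting (10).

The payoff bound follows because $V_2$ is Lipschitz and the regularizer contributes $O(\lambda)$. ∎

*Remark 2:* Theorems 1 and 2 show that the worst-case number of logarithms for the follower's policy is exactly $N-1$ when $N\ge2$. For the leader's policy and the follower's payoff, it is $N-1$ or $N$ when $N\ge3$. We have not determined which.

Our last result shows that the leader's optimal value has a different worst case.

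*Theorem 3:* There is an absolute constant κ with the following property. For every game there are $C<\infty$ and $c\ge2^{-\kappa M}$ such that, for all small λ,
$$v^--C\lambda^c\le v_\lambda\le v^++C\lambda^c.$$
Among games with $v^-=v^+$ and at most two actions per player in each state, the worst-case exponent is $2^{-\Theta(|S|)}$. In $H_n$, which has $n+3$ states, the error is at least $1/40$ whenever $2^{-2^n}\le\lambda\le1$.

*Proof:* The lower bounds follow from Proposition 3.

For the upper bound, $v<v^-(\delta)$ holds exactly when there are nonempty sets $E(s)\subset A_2(s)$, a policy $x$, and vectors $V,W$ such that:

- $V$ solves the follower's unregularized Bellman equation, with $Q=r_2^x+\gamma P^xV$;
- $V(s)-Q(s,b)>\delta$ for all $b\notin E(s)$;
- $W(s)\le r_1^x(s,b)+\gamma(P^xW)(s,b)$ for all $b\in E(s)$;
- $\mu^\top W>v$.

For $v<v^+(\delta)$, take each $E(s)$ to be a single action, and replace the second condition by $V(s)-Q(s,b)\le\delta$ for that action.

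Each description is an existential formula in at most $3M$ real variables, with polynomials of degree at most two. Eliminating one block of $k$ quantifiers from such a formula yields polynomials of degree at most $2^{O(k)}$, whatever the number of input polynomials [19, Theorem 14.16].

The graph of $v^\pm(\delta)$ lies in the boundary of the set so described. Hence, for small $\delta>0$, the error $\eta=|v^\pm(\delta)-v^\pm|$ satisfies $\Pi(\delta,\eta)=0$ for a nonzero polynomial Π of degree $D\le2^{O(M)}$.

After dividing by a power of δ, we may assume that $\Pi(0,\cdot)$ is nonzero. By Lemma 1, $\eta\to0$. For some $c'>0$ and all small δ,
$$c'\eta^D\le|\Pi(0,\eta)|=|\Pi(0,\eta)-\Pi(\delta,\eta)|=O(\delta).$$
Thus $\eta=O(\delta^{1/D})$. Taking $\delta=\sqrt\lambda$ in Lemma 1 completes the proof. ∎

*Remark 3:* With a single state, the functions $v^\pm(\delta)$ are piecewise linear. Taking $\delta=\lambda\log(1/\lambda)$ in Lemma 1 then gives an error of $O(\lambda\log(1/\lambda))$. The small exponent in Theorem 3 is thus a cost of passing from static to stochastic games.

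## Appendix I: Growth of Definable Functions

*Definable* means definable, with real parameters, in the real field expanded by restricted analytic functions and the exponential. *Subanalytic* means globally subanalytic, that is, definable without the unrestricted exponential. By (1), $B_\lambda(x)$ and $F_\lambda(x)$ are definable jointly in $(\lambda,x)$. We use two published facts.

**(F1)** Both structures are o-minimal [15], [20]. In particular:

- A definable function of one variable is eventually $C^1$ and monotone.
- A definable curve eventually stays inside or outside any given definable set.
- A definable one-parameter family of discrete sets is eventually a finite union of continuous definable graphs.
- Subanalytic sets and functions admit $C^2$ cell decompositions.
- In a $d$-dimensional subanalytic manifold, the non-interior points of a subanalytic subset form a set of dimension less than $d$.

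**(F2)** Let $K$ be the field of germs at $+\infty$ obtained by applying subanalytic functions to $d$ fixed definable germs. Then any $d+1$ nonzero elements of $K$ have a nontrivial monomial, with integer exponents, that tends to a finite nonzero limit. This is the valuation inequality for polynomially bounded structures, due to Wilkie [16], in the form given by van den Dries [17, Section 5].

*Lemma 2:* Let $K$ be as in (F2). Suppose it contains $t=L_0$ and is closed under differentiation. Let $h\in K$ satisfy $h\to\infty$ and $\log h=o(L_{m+1})$ for some $m\ge0$. Then $d\ge m+2$. If also $\log h\in K$, then $d\ge m+3$.

*Proof:* Define elements of $K$ by
$$h_0=t,\qquad h_{j+1}=\frac{h_j'/h_j}{h'/h}.$$
We claim that $\log h_j\sim L_{j+1}$ for $0\le j\le m$. This is clear for $j=0$.

Assume it for some $j<m$, and put $\alpha=\log h_j$ and $\beta=\log h$. Then $\beta\to\infty$ and $\beta=o(\log\alpha)$. Fix $\varepsilon>0$.

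If $\beta'\ge\alpha^{\varepsilon-1}\alpha'$ on a tail, integration contradicts $\beta=o(\log\alpha)$. If $\beta'\le\alpha^{-\varepsilon-1}\alpha'$ on a tail, integration shows that β is bounded. By (F1), we therefore eventually have
$$\alpha^{1-\varepsilon}<h_{j+1}=\alpha'/\beta'<\alpha^{1+\varepsilon}.$$
Since ε is arbitrary, $\log h_{j+1}\sim\log\alpha\sim L_{j+2}$. This proves the claim.

The logarithms of $h_0,\dots,h_m,h$ all tend to infinity, and each is negligible compared with the preceding one. No nontrivial monomial in these $m+2$ elements has a finite nonzero limit, so (F2) gives $d\ge m+2$. If $\log h\in K$, it can be appended to the list. ∎
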